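# Delegative Reinforcement Learning when nobody knows where the traps are

Claude

*Autonomous unpublished manuscript*

## Abstract

In delegative reinforcement learning, an agent avoids irreversible mistakes by occasionally handing control to an advisor, who is assumed to know which actions are fatal. We drop this assumption. Our advisor has only a belief about the environment, hidden from the agent. It learns from experience, takes calculated risks and makes errors. We construct an agent that nearly attains the Bayes-optimal value for the hidden belief, in a single run, with no mixing assumption and no reward signal. For $N$ hypotheses, $S\le\infty$ states, horizon $T$ and advisor noise $\beta$, the worst-case number of delegations needed for small constant regret is

$$\min\left(S,\;T^{\frac{N-1}{N+1}}\right)+(\beta T)^2,$$

and such regret can be guaranteed if and only if $\beta$ times this number is small. Both statements hold up to factors polynomial in $N$, the number of actions and $\ln(T/\beta)$. For finite $S$, the upper bound extends to any class of beliefs, at a cost proportional to its metric entropy.

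## 1 Introduction

An agent that lives only once cannot find out by experiment which actions are fatal. Suppose two hypotheses disagree about which of two doors leads to permanent ruin, and agree about everything else. Then every algorithm does badly under one of them. Such irreversible mistakes are called *traps*. Most regret bounds exclude them, either by resetting the environment or by assuming that every error can be repaired.

Kosoy (2019) showed how to allow them. In her *delegative reinforcement learning* (DRL), the agent may let an advisor act in its place. The advisor is assumed to be *sane*: it never loses long-term value, and it takes an optimal action with probability bounded below. For a list of $N$ Markov decision processes (MDPs) and horizon $T$, she obtains normalized regret $O(T^{-1/4})$. The constant is polynomial in $N$ and in a parameter related to mixing time.

This moves the difficulty to the advisor, who must already know where every trap is. Surgeons and pilots have no such knowledge. They have beliefs, revise them as evidence arrives, and accept risks that they judge worthwhile. When nobody knows the traps, the most we can ask is that the agent do as well as the best plan *according to the advisor's belief*. We call the shortfall *subjective regret*. The idea of measuring regret this way is also Kosoy's, from informal posts on the AI Alignment Forum.

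It is not obvious that subjective regret can be made small. Even with two hypotheses there is a continuum of possible beliefs, and the agent does not know which one the advisor holds. The preferred action changes as the advisor learns, so an action it has taken a thousand times may be one that it would now reject. Moreover, a single wrong action can lose everything.

We determine when subjective regret can be made small, and how many delegations this takes. If the advisor is optimal and knows the true hypothesis, $N-1$ delegations suffice. If it is optimal but uncertain, the answer becomes $\min(S,T^{(N-1)/(N+1)})$, up to the factors stated in the abstract. Thus a fixed finite state space requires only polylogarithmically many delegations, while unrestricted environments require about $T^{1/3}$ for two hypotheses and $T^{1/2}$ for three. Noise in the advisor's choices adds the term $(\beta T)^2$. The agent's regret can vanish even when the advisor, acting alone, would lose a constant fraction of the value.

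The upper bounds rest on two facts about Bayesian planning, which hold along the trajectory of any policy. The first is that the $n$-th use of a state–action pair loses only about $1/n$ of the Bayes-optimal value, whatever the prior. The second is that, with $N$ hypotheses, the worst-case losses over *all* beliefs, suitably weighted by likelihood, sum to $O(T^{(N-1)/(N+1)})$ over a lifetime. This follows from the Brunn–Minkowski inequality. The agent delegates at odds that grow with these stakes.

Several earlier works are related. Kosoy (2017) used a rationality condition close to ours, for an advisor who knows the environment, and showed that $\beta=o(T^{-2/3})$ suffices for vanishing regret. Chan et al. (2019) assist a human who is still learning, but in a bandit, where nothing is irreversible. Abdel Sadek et al. (2026) infer a learner's preferences by passive observation. Cohen and Hutter (2020) and Ebtekar and Cohen (2026) treat general environments, but compare the agent with a mentor from the histories that the agent actually reaches. Cohen, Hutter and Nanda (2022) imitate a general demonstrator, with bounds polynomial in its inverse prior weight. Plaut et al. (2026) match a mentor from the initial state, assuming that its actions generalize between nearby states. In imitation learning, Ross et al. (2011) assume that a single error costs little. Our two facts show that a version of this holds automatically. To our knowledge, no earlier work bounds the delegations needed to reach the Bayes-optimal value for an unknown belief in the presence of traps.

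Section 2 contains the definitions and theorems. Appendix A describes the algorithm and the ideas behind it. Appendix B gives the full proofs.

## 2 Results

Fix a finite or countable set of states $\mathcal S$, an initial state $s_0$, a finite set of actions $\mathcal A$ and a discount $\gamma\in[\frac12,1)$. Write

$$S:=|\mathcal S|,\qquad A:=|\mathcal A|\ge2,\qquad T:=\frac1{1-\gamma}.$$

A countable state can record the whole past, so non-Markov environments are included. The letter $C$ denotes absolute constants.

**Definition 1.** An *MDP* $M$ consists of a transition kernel $\mathcal T_M(s'\mid s,a)$ and a reward function $\mathcal R_M:\mathcal S\to[0,1]$. A *history* is a sequence $h=(s_0,a_0,\dots,s_t)$. Its *likelihood* is

$$\ell_M(h):=\prod_{i<t}\mathcal T_M(s_{i+1}\mid s_i,a_i).$$

A *plan* $\sigma$ is a randomized, history-dependent rule for choosing actions, which can be started at any state. Its *utility* $U^\sigma_M(s)\in[0,1]$ is the expectation of $(1-\gamma)\sum_t\gamma^t\mathcal R_M(s_t)$ when it is started at $s$ in $M$.

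**Definition 2.** A *belief* is a probability measure $\xi$ on MDPs. Let $\ell_\xi(h):=\int\ell_M(h)\,\xi(dM)$. The posterior is $\xi_h(dM):=\ell_M(h)\xi(dM)/\ell_\xi(h)$, with $\xi_h:=\xi$ if $\ell_\xi(h)=0$. For $h$ ending in $s$, define

$$V_\xi(h):=\sup_\sigma\int U^\sigma_M(s)\,\xi_h(dM).$$

Let $Q_\xi(h,a)$ be the same supremum over plans whose first action is $a$. The *gap* of $a$ is

$$G_\xi(h,a):=V_\xi(h)-Q_\xi(h,a).$$

Only states and actions are observed. The reward may be a known function of the state, as in Kosoy (2019). It may also differ between MDPs, in which case $\xi$ describes the advisor's values as well.

**Definition 3.** An *advisor* $\upsilon$ assigns a distribution on actions to each history. Given $\beta\in(0,1]$, it is *$\beta$-rational for $\xi$* when, for all $h$ with $\ell_\xi(h)>0$ and all $a,b$ with $Q_\xi(h,a)<Q_\xi(h,b)$,

$$\upsilon(a\mid h)\le\exp\left(-\frac{Q_\xi(h,b)-Q_\xi(h,a)}{\beta}\right)\upsilon(b\mid h).$$

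This includes Boltzmann advisors at any temperature up to $\beta$, even one that varies with the history. An exactly Bayes-optimal advisor, with any tie-breaking, is $\beta$-rational for every $\beta$. The usual Boltzmann model, with unit temperature on unnormalized returns, corresponds to $\beta=1/T$.

One might prefer to keep the sanity condition and apply it to the subjective long-term value $\lim_{\gamma\to1}V_\xi$. This does not work. Suppose the agent can either listen to a noisy signal or open one of two doors, and the bias of the signal determines which door is good. Listening preserves a long-term value of $1$ and opening never does, so a sane advisor listens forever. Two such advisors with opposite interpretations of the signal are indistinguishable.

**Definition 4.** The MDP $M$ is drawn from $\xi$. On each round, the agent's *policy* either takes an action directly or *delegates*, in which case the advisor chooses the action. The policy sees the history and knows which rounds were delegated. We call this record the *transcript*. The policy is not given $M$, $\xi$ or $\upsilon$. Its *subjective regret* and its expected discounted *number of delegations* are

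$$\operatorname{Reg}:=V_\xi(s_0)-(1-\gamma)\sum_{t\ge0}\gamma^t\operatorname E[\mathcal R_M(s_t)],\qquad \operatorname{Del}:=\sum_{t\ge0}\gamma^t\Pr[\text{round }t\text{ is delegated}].$$

Always delegating gives $\operatorname{Del}=T$. When $\xi$ is a point mass, $\operatorname{Reg}$ is the ordinary regret from the initial state.

We can now state the main theorem. For $N\ge2$, write

$$\Gamma:=\min\left(S,\;T^{\frac{N-1}{N+1}}\right).$$

**Theorem 1.** *Consider MDPs $M^1,\dots,M^N$, some $\beta\in(0,1]$ and some $\rho>0$. Put*

$$P:=CN^3A^2\ln^3\frac{NAT}\beta,\qquad D:=P\left(\frac\Gamma\rho+\Big(\frac{\beta T}\rho\Big)^2\right).$$

*There is a policy such that, for every belief $\xi$ on these MDPs and every advisor that is $\beta$-rational for $\xi$,*

$$\operatorname{Del}\le D,\qquad \operatorname{Reg}\le2\rho+\frac1T+\beta D\ln A.\tag{1}$$

The last term is the damage done by the advisor's own errors. Balancing it against $\rho$ gives the following.

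**Corollary 1.** *In the setting of Theorem 1, there is a policy that always satisfies*

$$\operatorname{Reg}\le\frac1T+(2+2P\ln A)\left(\beta T^{2/3}+\sqrt{\beta\Gamma}\right).$$

For $\beta=1/T$ and fixed $N$ and $A$, this is $\tilde O(T^{-1/3})$ when $S\le T^{1/3}$, and $\tilde O(T^{-1/(N+1)})$ for arbitrary $S$.

Next we give the converse. Call a policy *adequate* for a list of MDPs if $\operatorname{Reg}\le\frac1{32}$ for every belief on the list and every advisor that is $\beta$-rational for that belief.

**Theorem 2.** *Let $N\ge2$, $S\ge4$, $A=3$, $T\ge1024N^2$ and $\beta\in(0,1]$. Put $D^\star:=\Gamma+(\beta T)^2$. Each of the following holds for some list of $N$ MDPs with a common reward function.*

*(i) Every adequate policy has $\operatorname{Del}\ge D^\star/(CN^2)$ for some belief and some $\beta$-rational advisor.*

*(ii) If $\beta D^\star\ge CN^2$, no policy is adequate.*

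*(iii) Every policy has $\operatorname{Reg}>\frac1{32}\min(1,\beta T^{2/3})$ for some belief and some $\beta$-rational advisor.*

In the other direction, Theorem 1 with $\rho=\frac1{128}$ gives an adequate policy with $\operatorname{Del}\le CPD^\star$ whenever $T\ge128$ and $\beta D^\star\le1/(CP\ln A)$. This proves the characterization in the abstract. Part (iii) shows that the first rate in Corollary 1 is optimal.

For finite $S$, we need no list of MDPs.

**Definition 5.** Let $d(M,M')$ be the larger of

$$\sup_{s,a}\operatorname d_{\rm tv}\big(\mathcal T_M(s,a),\mathcal T_{M'}(s,a)\big)\qquad\text{and}\qquad\sup_s|\mathcal R_M(s)-\mathcal R_{M'}(s)|.$$

Let $W(\xi,\xi')$ be the infimum of $\operatorname E[d(M,M')]$ over couplings of $\xi$ and $\xi'$. Given a set $\Xi$ of beliefs, let $\mathcal N$ be the least number of $W$-balls of radius $\beta/(AT^3)$ that cover it. Define

$$\kappa:=3+\ln(T\mathcal N).$$

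**Theorem 3.** *Let $S<\infty$, let $\Xi$ be any nonempty set of beliefs, and let $\beta\in(0,1]$ and $\rho>0$. There is a policy that satisfies (1) for every $\xi\in\Xi$ and every advisor that is $\beta$-rational for $\xi$, with*

$$D:=CA\kappa\left(\frac{SA\ln^2(SAT)}\rho+\Big(\frac{\beta T}\rho\Big)^2\right).$$

For a finite set of beliefs, each arbitrarily complicated, the cost is only logarithmic in their number. For the set of all beliefs with at most $m$ atoms, with unrestricted dynamics and rewards, rounding the parameters gives $\kappa=O(mS^2A\ln(mSAT/\beta))$.

These results have some limitations. Rationality neither implies nor follows from sanity: it allows fatal errors, but requires better actions to be more likely. The advisor receives no private observations during the run. Our policy depends on $\gamma$ and is not computationally efficient. We do not know the optimal dependence on $\rho$ in the term $\Gamma/\rho$, or whether $\kappa$ can be removed from Theorem 3.

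## Appendix A: Proof Outline

It is convenient to replace discounting by a random lifetime. Let $L$ be independent of everything else, with $\Pr[L\ge t]=\gamma^t$. Then $\operatorname E[L+1]=T$, the expected utility is $\operatorname E[\mathcal R_M(s_L)]$, and discounted sums become expected sums over $t\le L$. We write $h_t$ for the history ending in $s_t$.

Regret is the expected sum of the gaps of the actions taken (Proposition 1). The agent cannot compute these gaps, because it does not know $\xi$. It uses an upper estimate of the following kind.

**Definition 6.** A bounded function $g(h,a)\ge0$ is a *gauge of size $H$* for $\xi$ if there is a function $Z(h)\in[0,T]$, nondecreasing as $h$ is extended, such that the following hold under every plan when $M\sim\xi$.

(a) $\operatorname E\sum_{t\le L}g(h_t,a_t)\le H$.

(b) $\operatorname E[Z(h_L)]\le1$.

(c) With probability at least $1-1/T$, we have $G_\xi(h_t,a_t)\le Z(h_t)\,g(h_t,a_t)$ for all $t\le L$.

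The agent needs a single $g$ that works for all the beliefs it considers. The factor $Z$ appears only in the analysis and may depend on $\xi$. The constant $1$ is a gauge of size $T$. The main work is to find much smaller ones.

The first gauge is proportional to $1/n$, where $n$ counts the uses of the current state–action pair (Proposition 2). After a mistake, a planner could try to get back by repeating whatever was done after an earlier use of the pair. This requires no knowledge of the MDP. The $n$ available attempts have total failure probability $O(1)$, because only one use of the pair can be the last. Once back, the planner is no worse off, since it can ignore what it saw on the way (compare Good, 1967).

The second gauge is geometric (Proposition 3). The payoffs still achievable under the $N$ hypotheses form a convex body, and each action cuts something away from it. A cut of depth $\delta$ removes volume of order $\delta^{(N+1)/2}$ from the unit neighbourhood of the body. Observations decompose the body into a Minkowski average, and the Brunn–Minkowski inequality shows that they cannot increase the $N$-th root of that volume in expectation. The resulting exponent is familiar from cap coverings (Bárány and Larman, 1988).

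It remains to learn from an advisor whose action probabilities are unknown. We let candidate beliefs bet against the agent. A candidate that considers $b$ better than the agent's proposal $a$ bets that the advisor is more likely to choose $b$ than $a$.

Given $q\in\mathbb R^{\mathcal A}$ and $y\in[0,1]$, let $B_q(a,y):=\{b:q(b)>q(a)+\beta y\}$. With the convention $0/0=0$, define

$$X_q(a,b):=\frac1{16}\int_0^1\frac{\mathbf 1[b\in B_q(a,y)]}{|B_q(a,y)|}\,dy\quad(b\ne a),\qquad X_q(a,a):=-\sum_{b\ne a}X_q(a,b).$$

This is the return on the bet when the proposal is $a$ and the advisor chooses $b$. All entries lie in $[-\frac1{16},\frac1{16}]$. The matrix $X_q$ is the generator of a continuous-time Markov chain on $\mathcal A$, so any mixture of such matrices has a stationary distribution.

The algorithm is given a gauge $g$, the centres $\xi^1,\dots,\xi^{\mathcal N}$ of the cover in Definition 5, and parameters $p,\Lambda>0$.

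> **Algorithm.** Start with weights $w(k)=1/\mathcal N$. On each round, with $h$ the current history:
>
> 1. Let $X^k:=X_q$ for $q=Q_{\xi^k}(h,\cdot)$.
> 2. Find a distribution $\nu$ on $\mathcal A$ with $\sum_{k,a}w(k)\nu(a)X^k(a,b)=0$ for every $b$.
> 3. Choose at random, giving relative weight $1$ to delegation and relative weight $\nu(a)/(p+\Lambda g(h,a))$ to taking $a$ directly.
> 4. If the round is delegated and the advisor takes $b$, update
>
> $$w(k)\leftarrow\gamma\,w(k)\Big(1+\sum_a\nu(a)X^k(a,b)\Big)+\frac1{T\mathcal N}.$$

Step 2 ensures that the weights always sum to $1$. On a delegated round with a bad proposal, a candidate close to the true belief increases its expected log-weight (Propositions 4 and 5). Since weights are bounded, there can be only about $A\kappa$ such rounds. Step 3 converts this into a bound on the loss in the remaining rounds (Proposition 6).

Several of these devices are borrowed. Stationary distributions are used this way for internal regret (Blum and Mansour, 2007). The additive term in step 4 is fixed share (Herbster and Warmuth, 1998), and random queries come from label-efficient prediction (Cesa-Bianchi et al., 2005). Joshi et al. (2025) also reward hypotheses that object to the learner's action.

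For the lower bound, we arrange doors in a cycle, with one door tailored to each of many beliefs. The advisor waits for its own door, and the agent can find that door only by delegating there. The advisor is willing to wait as long as there are at most about $T^{(N-1)/(N+1)}$ doors (Proposition 7). A two-point testing argument accounts for the noise (Proposition 8).

## Appendix B: Proof Details

We use two standard results.

* *Ville's inequality.* A nonnegative supermartingale with initial mean $\mu$ ever reaches $x$ with probability at most $\mu/x$.
* *The Brunn–Minkowski inequality* (Schneider, 2014). For nonempty compact convex sets $K_i\subset\mathbb R^N$ and finitely many $\lambda_i\ge0$ summing to $1$, we have $\operatorname{vol}(\sum_i\lambda_iK_i)^{1/N}\ge\sum_i\lambda_i\operatorname{vol}(K_i)^{1/N}$.

Note also that a policy and an advisor together act as a plan. Indeed, the probability of a history $h$ in $M$ is $\ell_M(h)$ times a factor that does not depend on $M$. So the plan $\sigma(a\mid h):=\Pr[a_t=a\mid h_t=h]$ produces the same joint law of $M$ and the history.

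The first proposition is the Bayesian version of Proposition 1 of Kosoy (2019).

**Proposition 1.** *For any belief $\xi$ and any plan,*

$$\operatorname{Reg}=\operatorname E\sum_{t\le L}G_\xi(h_t,a_t).$$

*Moreover, conditionally on $h_u$, $a_u$ and $L\ge u$, the expected sum of the terms with $t\ge u$ is at most $1$.*

*Proof.* The continuations after different next states can be optimized separately. Hence

$$Q_\xi(h_t,a_t)=\operatorname E\big[(1-\gamma)\mathcal R_M(s_t)+\gamma V_\xi(h_{t+1})\mid h_t,a_t\big].$$

Telescoping gives

$$\sum_{t\ge u}\gamma^{t-u}\operatorname E[G_\xi(h_t,a_t)\mid h_u,a_u]=V_\xi(h_u)-(1-\gamma)\sum_{t\ge u}\gamma^{t-u}\operatorname E[\mathcal R_M(s_t)\mid h_u,a_u].$$

Both claims follow. ∎

For $h$ ending in $s$, let $n(h,a)$ be one plus the number of times that $a$ was taken at $s$ in $h$.

**Proposition 2.** *For any belief $\xi$, any plan $\sigma$, any pair $(s,a)$ and any $x>0$,*

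$$\Pr\Big[\exists t\le L:\ (s_t,a_t)=(s,a)\ \text{ and }\ G_\xi(h_t,a)\ge\frac x{n(h_t,a)}\Big]\le2e^{-x/2}.\tag{2}$$

*Consequently, if $S<\infty$, then $g(h,a):=2\ln(2SAT)/n(h,a)$ is a gauge of size $2SA\ln(2SAT)(1+\ln T)$ for every belief.*

*Proof.* Let $h'$ be a history ending in $s$, and let $M$ be any MDP. Start at $s$ in $M$ with a fresh lifetime, take $a$, and then act as $\sigma$ does after $h'a$. Let $f(h',M)$ be the probability that $(s,a)$ is not used again during this lifetime.

We first show that, for any two histories $h,h'$ ending in $s$,

$$G_\xi(h,a)\le\int f(h',M)\,\xi_h(dM).\tag{3}$$

Given a plan $\sigma^*$, let $\sigma'$ be the following plan. It takes $a$, acts as $\sigma$ does after $h'a$ until it first returns to $s$, and then starts $\sigma^*$ afresh. Let $\theta\le\infty$ be the return time. Using $(s,a)$ again requires returning to $s$, so $\operatorname E_M[\gamma^\theta]\ge1-f(h',M)$. Rewards are nonnegative, and therefore, in every $M$,

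$$U^{\sigma'}_M(s)\ge\operatorname E_M[\gamma^\theta]\,U^{\sigma^*}_M(s)\ge U^{\sigma^*}_M(s)-f(h',M).$$

The plan $\sigma'$ does not depend on $M$. Integrating against $\xi_h$ and taking the supremum over $\sigma^*$ proves (3).

Now run $\sigma$ with $M\sim\xi$. Let $t_1<\dots<t_J$ be the rounds $t\le L$ on which $(s,a)$ is used. Put

$$f_j:=f(h_{t_j},M),\qquad\Sigma_j:=\sum_{i\le\min(j,J)}f_i,\qquad\Sigma:=\Sigma_J.$$

The lifetime is memoryless. So, given $M$, $h_{t_j}$ and $J\ge j$, the probability of $J=j$ is $f_j$. Consider

$$Y_j:=e^{\Sigma_j/2}\big(1+\mathbf 1[J>j]\big).$$

If $J<j$, then $Y_j=Y_{j-1}$. If $J\ge j$, the conditional expectation of $Y_j$ is

$$e^{\Sigma_j/2}(2-f_j)=Y_{j-1}\,e^{f_j/2}(1-f_j/2)\le Y_{j-1}.$$

Hence $\operatorname E[Y_j]\le\operatorname E[Y_0]\le2$, and monotone convergence gives $\operatorname E[e^{\Sigma/2}]\le2$.

Let $\mathcal G_t$ be generated by $h_t$, $a_t$ and $\min(L,t)$. The law of $M$ given $\mathcal G_t$ is $\xi_{h_t}$. On the event $\{t_n=t\}\in\mathcal G_t$, sum (3) with $h=h_t$ over $h'=h_{t_1},\dots,h_{t_n}$. Together with Jensen's inequality, this gives

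$$n\,G_\xi(h_t,a)\le\operatorname E[\Sigma\mid\mathcal G_t]\le2\ln\operatorname E[e^{\Sigma/2}\mid\mathcal G_t].$$

The last conditional expectation is a nonnegative martingale with mean at most $2$. Ville's inequality proves (2).

For the gauge, take $Z\equiv1$. Property (c) follows from (2) and a union bound over pairs. For (a), each pair contributes at most $1+\ln(L+1)$ to $\sum_{t\le L}1/n(h_t,a_t)$, and $\operatorname E\ln(L+1)\le\ln T$. ∎

From now on, we identify a belief on a list of $N$ MDPs with a probability vector in $\mathbb R^N$.

**Proposition 3.** *For any MDPs $M^1,\dots,M^N$, there is a function that is a gauge of size $16N^2(1+\ln T)\,T^{\frac{N-1}{N+1}}$ for every belief on them.*

*Proof.* Use a bar for likelihoods, probabilities and expectations under the uniform belief. We need only consider histories with $\bar\ell(h)>0$. Let $z(h)\in\mathbb R^N$ be the posterior of the uniform belief.

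For $h$ ending in $s$, let $K(h)$ be the closed convex hull of the vectors

$$\big(z_k(h)\,U^\sigma_{M^k}(s)\big)_{k=1}^N,$$

where $\sigma$ ranges over all plans. Define $K(h,a)\subseteq K(h)$ in the same way, using plans that start with $a$. Put

$$\delta(h,a):=\max_{\|y\|_2=1}\Big(\max_{x\in K(h)}\langle y,x\rangle-\max_{x\in K(h,a)}\langle y,x\rangle\Big).$$

Both sets lie in the box $\prod_k[0,z_k(h)]$. This box has diameter at most $1$ and is contained in the unit ball $\mathbb B$. In particular, $\delta\le1$.

For nonempty compact convex $K$, define

$$\psi(K):=\left(\frac{\operatorname{vol}(K+\mathbb B)}{\operatorname{vol}\mathbb B}\right)^{1/N}-1.$$

This function is monotone and translation invariant. It vanishes on points and is at most $1$ on subsets of $\mathbb B$. By Brunn–Minkowski, it is concave under Minkowski averages.

*Observations.* By Bayes' rule,

$$z_k(h)\,\mathcal T_{M^k}(s'\mid s,a)=\bar P(s'\mid h,a)\,z_k(has').$$

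Continuations after different $s'$ can be chosen separately. So, for any finite set $F$ of possible next states, $K(h,a)$ contains a translate of $\sum_{s'\in F}\gamma\bar P(s'\mid h,a)K(has')$. Apply concavity, giving the remaining weight to a point, and let $F$ increase. We get

$$\psi(K(h,a))\ge\gamma\sum_{s'}\bar P(s'\mid h,a)\,\psi(K(has')).\tag{4}$$

*Actions.* Let $y$ attain $\delta=\delta(h,a)$, and let $x$ maximize $\langle y,\cdot\rangle$ on $K(h)$. The cap

$$\{x+v:\ v\in\mathbb B,\ \langle y,v\rangle>1-\delta\}$$

lies inside $K(h)+\mathbb B$ and outside $K(h,a)+\mathbb B$. It contains the interior of a cone with height $\delta$ and base radius $\sqrt\delta$. The volume of $\mathbb B$ is at most twice that of the $(N-1)$-dimensional unit ball. So the cap has volume at least $\delta^{(N+1)/2}\operatorname{vol}(\mathbb B)/(2N)$. The derivative of $r^N$ on $[1,2]$ is at most $N2^{N-1}$, and hence

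$$\psi(K(h))-\psi(K(h,a))\ge\frac{\delta(h,a)^{(N+1)/2}}{N^22^N}.\tag{5}$$

Under any plan, (4) and (5) telescope to

$$\sum_t\gamma^t\,\bar{\operatorname E}\big[\delta(h_t,a_t)^{(N+1)/2}\big]\le N^22^N\le4^{N+1}.$$

Jensen's inequality with the weights $\gamma^t/T$ now gives

$$\bar{\operatorname E}\sum_{t\le L}\delta(h_t,a_t)\le T\left(\frac{4^{N+1}}T\right)^{\frac2{N+1}}=16\,T^{\frac{N-1}{N+1}}.\tag{6}$$

*The gauge.* Let $g:=N(1+\ln T)\delta$, and fix a belief $\xi$. Since $\ell_\xi\le N\bar\ell$, inequality (6) gives property (a).

Put $Y(h):=\bar\ell(h)/\ell_\xi(h)$, so that $\langle\xi,z(h)\rangle=1/(NY(h))$. We have

$$V_\xi(h)=\frac{\max_{x\in K(h)}\langle\xi,x\rangle}{\langle\xi,z(h)\rangle},$$

and the same formula with $K(h,a)$ gives $Q_\xi(h,a)$. Since $\|\xi\|_2\le1$, it follows that $G_\xi(h,a)\le NY(h)\delta(h,a)$.

Under $\xi$, the process $Y(h_t)$ is a nonnegative supermartingale that starts at $1$. Let $Y^*(h)$ be the maximum of $Y$ over prefixes of $h$, and set

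$$Z:=\frac{\min(Y^*,T)}{1+\ln T}.$$

By Ville's inequality, $\operatorname E\min(Y^*(h_L),T)\le1+\int_1^Tdx/x$, which is (b). The inequality in (c) can fail only if $Y$ exceeds $T$. This has probability at most $1/T$. ∎

**Proposition 4.** *Let $\upsilon$ be $\beta$-rational for $\xi$, let $\ell_\xi(h)>0$, and let $b\sim\upsilon(\cdot\mid h)$. Then*

$$\operatorname E[G_\xi(h,b)]\le\beta\ln A.\tag{7}$$

*Moreover, let $a\in\mathcal A$ and $m:=\min(1,G_\xi(h,a)/\beta)$. If $q'\in\mathbb R^{\mathcal A}$ satisfies $\|q'-Q_\xi(h,\cdot)\|_\infty\le\varepsilon$, then*

$$\operatorname E\ln\big(1+X_{q'}(a,b)\big)\ge\frac{m^2}{128A}-\frac{2A\varepsilon}{15\beta}.\tag{8}$$

*Proof.* We omit $h$ from the notation. Comparison with an optimal action gives $\upsilon(b)\le e^{-G_\xi(b)/\beta}$. So $\operatorname E[G_\xi(b)]$ is at most $\beta$ times the entropy of $\upsilon$, which proves (7).

Let $q:=Q_\xi(h,\cdot)$. The set $B_y:=B_q(a,y)$ is nonempty for $y<m$ and empty for $m<y\le1$. Therefore

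$$X_q(a,b)=\frac1{16}\int_0^mY_y\,dy,\qquad Y_y:=\frac{\mathbf 1[b\in B_y]}{|B_y|}-\mathbf 1[b=a].$$

Put $u_y:=\upsilon(B_y)/|B_y|$. Every action inside $B_y$ is at least as likely as every action outside it. Hence $u_y\ge1/A$, and $u_y$ is nondecreasing in $y$. Rationality also gives $\upsilon(a)\le e^{-y}u_y\le(1-y/2)u_y$. Thus

$$\operatorname E[Y_y]\ge\frac{yu_y}2,\qquad\operatorname E[Y_y^2]\le2u_y.$$

Let $u:=\int_0^mu_y\,dy\ge m/A$. Since $u_y$ is nondecreasing, $\int_0^myu_y\,dy\ge mu/2$, so $\operatorname E[X_q(a,b)]\ge mu/64$. By Cauchy–Schwarz, $\operatorname E[X_q(a,b)^2]\le mu/128$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le\frac1{16}$, we get

$$\operatorname E\ln\big(1+X_q(a,b)\big)\ge\frac{mu}{128}\ge\frac{m^2}{128A}.$$

Finally, the sets $B_q(a,y)$ and $B_{q'}(a,y)$ differ only for $y$ in a set of measure at most $2A\varepsilon/\beta$. So $|X_q(a,b)-X_{q'}(a,b)|\le A\varepsilon/(8\beta)$ for every $b$, including $b=a$. Since $\ln(1+x)$ is $\frac{16}{15}$-Lipschitz on $[-\frac1{16},\frac1{16}]$, inequality (8) follows. ∎

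**Proposition 5.** *Given beliefs $\xi$ and $\xi'$, let $\varepsilon(h):=\max_a|Q_\xi(h,a)-Q_{\xi'}(h,a)|$. Under any plan, with $M\sim\xi$,*

$$\operatorname E\sum_{t\le L}\varepsilon(h_t)\le5T^2\,W(\xi,\xi').$$

*Proof.* Under any plan, the laws of $h_t$ in $M$ and in $M'$ are within total variation distance $t\,d(M,M')$. Since $U^\sigma_M=\operatorname E[\mathcal R_M(s_L)]$, this implies $|U^\sigma_M(s)-U^\sigma_{M'}(s)|\le T\,d(M,M')$.

Let $\operatorname E'$ denote expectation over a coupling $(M,M')$ of the two beliefs. The product $\ell_\xi(h)Q_\xi(h,a)$ is the supremum of $\operatorname E'[\ell_M(h)U^\sigma_M(s)]$ over plans starting with $a$, and likewise for $\xi'$. Therefore

$$\begin{aligned}\ell_\xi(h)\,\varepsilon(h)&\le\max_a\big|\ell_\xi(h)Q_\xi(h,a)-\ell_{\xi'}(h)Q_{\xi'}(h,a)\big|+|\ell_\xi(h)-\ell_{\xi'}(h)|\\&\le\operatorname E'\big[\,2|\ell_M(h)-\ell_{M'}(h)|+T\ell_M(h)\,d(M,M')\,\big].\end{aligned}$$

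Multiply by the plan's probabilities for the actions in $h$, and sum over histories with $t$ actions. This gives $\operatorname E[\varepsilon(h_t)]\le(4t+T)\operatorname E'[d(M,M')]$. It remains to use $\sum_t\gamma^t(4t+T)\le5T^2$. ∎

**Proposition 6.** *Let $\Xi$ be a set of beliefs with $\mathcal N<\infty$, and let $g$ be a gauge of size $H$ for all of them. Put $F:=128A\kappa$, and run the algorithm with*

$$\Lambda:=\frac F\rho,\qquad p:=\frac{F\beta^2T}{\rho^2}.$$

*Then, for every $\xi\in\Xi$ and every advisor that is $\beta$-rational for $\xi$, the inequalities (1) hold with*

$$D:=F\left(\frac H\rho+\Big(\frac{\beta T}\rho\Big)^2\right).$$

*Proof.* Let $\mathcal F_t$ be generated by the transcript up to $s_t$. Given $\mathcal F_t$, let $d_t$ be the probability of delegating, and let $\pi_t(a)$ be the probability of taking $a$ directly. Step 3 says that

$$\pi_t(a)\big(p+\Lambda g(h_t,a)\big)=d_t\,\nu_t(a).\tag{9}$$

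*Delegations.* Summing (9) over $a$ gives $d_t\le p+\Lambda\operatorname E[g(h_t,a_t)\mid\mathcal F_t]$. By property (a),

$$\operatorname{Del}\le pT+\Lambda H=D.$$

*Weights.* Choose $k$ with $W(\xi,\xi^k)\le\beta/(AT^3)$, and define $\varepsilon(h)$ as in Proposition 5 with $\xi'=\xi^k$. By steps 2 and 4, the weights sum to $1$ and are never below $1/(T\mathcal N)$. So $\Phi_t:=-\ln w_t(k)$ lies in $[0,\ln(T\mathcal N)]$. Put

$$m_t(a):=\min\big(1,G_\xi(h_t,a)/\beta\big),\qquad I_t:=d_t\sum_a\nu_t(a)\,m_t(a)^2.$$

On a direct round, $\Phi$ does not change. On a delegated round with advisor action $b$, concavity of the logarithm and $\ln\gamma\ge-2/T$ give

$$\Phi_t-\Phi_{t+1}\ge-\frac2T+\sum_a\nu_t(a)\ln\big(1+X^k(a,b)\big).$$

By (8),

$$\frac{I_t}{128A}\le\operatorname E[\Phi_t-\Phi_{t+1}\mid\mathcal F_t]+\frac2T+\frac{2A}{15\beta}\,\varepsilon(h_t).\tag{10}$$

Let $Z_t\in[0,T]$ be any nondecreasing adapted process with $\operatorname E[Z_L]\le1$, and set $Z_{-1}:=0$. Summation by parts gives

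$$\sum_{t\le L}Z_t(\Phi_t-\Phi_{t+1})\le\sum_{t\le L}(Z_t-Z_{t-1})\Phi_t\le Z_L\ln(T\mathcal N).$$

Also, $\frac1T\operatorname E\sum_{t\le L}Z_t=\operatorname E[Z_L]\le1$. Multiply (10) by $Z_t$ and sum. For the last term, use $Z_t\le T$ and Proposition 5. We obtain

$$\operatorname E\sum_{t\le L}Z_tI_t\le128A\Big(\ln(T\mathcal N)+2+\frac23\Big)\le F.\tag{11}$$

We will use (11) both with $Z_t=Z(h_t)$ and with $Z_t=1$.

*Regret.* The inequality in property (c) fails during the lifetime with probability at most $1/T$. By Proposition 1, the rounds from the first failure onward therefore contribute at most $1/T$ to the regret. Hence

$$\operatorname{Reg}\le\frac1T+\operatorname E\sum_{t\le L}\min\big(G_\xi(h_t,a_t),\,Z(h_t)g(h_t,a_t)\big).$$

By (7), the delegated rounds contribute at most $\beta\ln A\cdot\operatorname{Del}$.

For a direct action $a$, the minimum is at most

$$Z(h_t)\,g(h_t,a)\,m_t(a)^2+\beta\,m_t(a).$$

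Indeed, either $m_t(a)=1$, or the gap equals $\beta m_t(a)$. By (9) and (11), the first term contributes

$$\operatorname E\sum_{t\le L}\sum_a\pi_t(a)Z(h_t)g(h_t,a)m_t(a)^2\le\frac1\Lambda\operatorname E\sum_{t\le L}Z(h_t)I_t\le\frac F\Lambda=\rho.$$

Equation (9) also gives $\sum_a\pi_t(a)m_t(a)^2\le I_t/p$. By Cauchy–Schwarz and (11), the second term contributes

$$\beta\operatorname E\sum_{t\le L}\sum_a\pi_t(a)m_t(a)\le\beta\sqrt{\frac{TF}p}=\rho.$$

Adding the contributions proves (1). ∎

*Proof of Theorem 3.* For finite $S$, the set of all beliefs is compact in $W$, so $\mathcal N<\infty$. Apply Proposition 6 with the gauge of Proposition 2. ∎

*Proof of Theorem 1.* Let $\Xi$ be the set of all beliefs on the list, and put $\lambda:=\ln(NAT/\beta)$. Since $d\le1$, the distance $W$ is at most the total variation distance. Round the first $N-1$ coordinates of a belief down to multiples of $1/\lceil NAT^3/\beta\rceil$, and give the remaining mass to the last coordinate. This produces a cover with $\kappa\le CN\lambda$.

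If $S\le T^{(N-1)/(N+1)}$, Proposition 2 gives a gauge of size at most $CA\lambda^2\Gamma$. Otherwise, Proposition 3 gives one of size at most $CN^2\lambda\Gamma$. Now apply Proposition 6. ∎

*Proof of Corollary 1.* Take $\rho:=\beta T^{2/3}+\sqrt{\beta\Gamma}$. Then $\beta\Gamma/\rho\le\rho$ and $\beta^3T^2/\rho^2\le\rho$, so $\beta D\le2P\rho$. ∎

Both lower-bound constructions use two absorbing states: *heaven*, with reward $1$, and *hell*, with reward $0$.

**Proposition 7.** *Let $J\ge2$ be even, with $J^{\frac{N+1}{N-1}}\le T/(128N^2)$. There is a list of $N$ MDPs with $J+2$ states and three actions for which every adequate policy has $\operatorname{Del}\ge J/6$ for some belief and some $\beta$-rational advisor. If $\min(\beta J,J^2/T)\ge2$, no policy is adequate for this list.*

*Proof.* Note that $J/T\le1/512$.

*The beliefs.* Let $r:=\lceil(J/2)^{1/(N-1)}\rceil$ and $m:=(N-1)r\le2NJ^{1/(N-1)}$. There are at least $r^{N-1}\ge J/2$ probability vectors $y$ whose coordinates are multiples of $1/m$. Choose $J/2$ of them. With $e_k$ the standard basis, form two clusters of beliefs,

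$$\tfrac34e_1+\tfrac14y\qquad\text{and}\qquad\tfrac34e_2+\tfrac14y.$$

Call these beliefs $\xi_1,\dots,\xi_J$. Beliefs in different clusters satisfy $\frac12\|\xi_i-\xi_j\|^2\ge\frac14$. Any two distinct beliefs satisfy

$$\tfrac12\|\xi_i-\xi_j\|^2\ge\frac1{16m^2}\ge\frac{2J}T.\tag{12}$$

*The MDPs.* The non-absorbing states are $J$ doors in a cycle, all with reward $0$. One of them is $s_0$. Put $\varepsilon:=\min(\beta,J/T)$. The three actions are as follows.

* *Pass* moves to the next door.
* *Slip* leads to hell with probability $\varepsilon$, and otherwise moves to the next door.
* *Open*, at door $i$ in $M^k$, leads to heaven with probability $1-\frac12\|\xi_i-e_k\|^2$, and otherwise leads to hell.

The last probability is a Brier score. Under $\xi_j$, opening door $i$ succeeds with probability

$$u_j-\tfrac12\|\xi_i-\xi_j\|^2,\qquad\text{where }u_j:=\tfrac12\big(1+\|\xi_j\|^2\big)\in[\tfrac12,1].$$

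The posterior does not change until a door is opened.

*The advisors.* Under $\xi_j$, opening is optimal at door $j$. At any other door, waiting for door $j$ shows that $Q(\text{pass})\ge\gamma^Ju_j\ge\gamma(u_j-J/T)$. By (12),

$$Q(\text{slip})=(1-\varepsilon)Q(\text{pass})\ge\gamma(u_j-2J/T)\ge Q(\text{open}).$$

Let advisor $j$ open door $j$. At every other door, let it pass with probability $\frac34$ and slip with probability $\frac14$. This advisor is $\beta$-rational, because the gap of slipping is at most $\beta$ and $\frac13<e^{-1}$. Each delegation at a door other than $j$ has expected gap $\frac14\varepsilon Q(\text{pass})\ge\varepsilon/9$.

*The bound.* Fix an adequate policy. Consider a reference run, in which the advisor passes and slips with these probabilities at *every* door. The run ends when it leaves the cycle or the lifetime expires. Let $\mathcal D$ be the set of doors at which the policy delegates. For each $j$, couple the run under $\xi_j$ and advisor $j$ to the reference run, so that they agree until the first delegation at door $j$.

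Conditionally on the reference run, the expectation of $\mathcal R(s_L)$ under $\xi_j$ is at most $u_j$. Suppose $j\notin\mathcal D$. Then this expectation is at most $u_j-\frac14$, unless the policy opens a door in the cluster of $j$. So at least $J/2-|\mathcal D|$ indices lose $\frac14$. Since $V_{\xi_j}(s_0)\ge u_j-J/T$, averaging the regret over $j$ gives

$$\frac1{32}\ge\frac14\left(\frac12-\frac{\operatorname E|\mathcal D|}J\right)-\frac1{512}.$$

It follows that $\operatorname E|\mathcal D|\ge J/3$.

Order $\mathcal D$ by the time of first delegation. Under $\xi_j$, the number of delegations at doors is at least the rank of $j$ if $j\in\mathcal D$, and at least $|\mathcal D|$ otherwise. Its average over $j$ is therefore at least $|\mathcal D|/2$. So, for some $j$, its expectation is at least $J/6$.

At most one of these delegations occurs at door $j$. By Proposition 1,

$$\frac1{32}\ge\frac\varepsilon9\Big(\frac J6-1\Big).$$

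Since $\varepsilon\le1/512$, this forces $\varepsilon J<2$. ∎

Taking $\varepsilon=0$ shows that the bound $J/6$ holds even for exactly Bayes-optimal advisors.

**Proposition 8.** *Let $0<\eta\le\min(1,\beta T)$. There are two MDPs with three states and three actions, and a $\beta$-rational advisor for each of the two point beliefs, with the following property. A policy with $\operatorname{Reg}\le\eta/32$ in both cases has $\operatorname{Del}\ge(\beta T/\eta)^2$ in the first. Such a policy can exist only if $\eta>\beta T^{2/3}$.*

*Proof.* The state $s_0$ has reward $1$. In $M^k$, for $k\in\{1,2\}$, the actions at $s_0$ are as follows.

* Action $k$ leads to heaven with probability $1/T$.
* Action $3-k$ leads to heaven with probability $(1-\eta)/T$ and to hell with probability $\eta/T$.
* Action $3$ leads to hell with probability $\beta$.

Otherwise the state remains $s_0$. The three gaps are $0$, $\gamma\eta/T$ and $\gamma\beta$.

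Use the Boltzmann advisors at temperature $\beta$. Their probabilities are proportional to $1$, $e^{-x}$ and $e^{-\gamma}$, where $x:=\gamma\eta/(\beta T)$. The Kullback–Leibler divergence between the two advisors is at most $x(1-e^{-x})\le x^2$.

Record the actions and delegations on the rounds $t\le L$ spent at $s_0$, but not the destination on leaving. The probability that the record ends after a given action is the same in both MDPs. It is at most $2/T$ for actions 1 and 2, and at most $1/T+\beta\le2\beta/\eta$ for action 3. For each suboptimal action, this is at most $4/\eta$ times its gap. By Proposition 1, the probability in $M^k$ that the last recorded action differs from $k$ is at most $4\operatorname{Reg}/\eta\le\frac18$.

The two laws of the record are therefore at total variation distance at least $\frac34$. By Pinsker's inequality, their divergence exceeds $1$. By the chain rule, the divergence is at most $x^2D_1$, where $D_1$ is the expected number of recorded delegations in $M^1$. Hence $D_1\ge(\beta T/\eta)^2$.

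Each recorded delegation produces action 3 with probability at least $\frac17$. So

$$\frac\eta{32}\ge\frac{\gamma\beta D_1}7\ge\frac{\beta^3T^2}{14\eta^2},$$

which implies $\eta>\beta T^{2/3}$. ∎

*Proof of Theorem 2.* We may pad the constructions with unreachable states and repeated MDPs. Let $J$ be the largest even integer with

$$J\le\min\left(S-2,\ \Big(\frac T{128N^2}\Big)^{\frac{N-1}{N+1}}\right).$$

The assumptions give $J\ge2$ and $J\ge\Gamma/(256N^2)$.

Part (iii) is Proposition 8 with $\eta=\min(1,\beta T^{2/3})$.

For part (i), suppose first that $(\beta T)^2\ge\Gamma$. Then Proposition 8 with $\eta=1$ gives $\operatorname{Del}\ge D^\star/2$. Otherwise, Proposition 7 gives $\operatorname{Del}\ge J/6\ge D^\star/(3072N^2)$.

For part (ii), take $C\ge513$. If $\beta^3T^2\ge1$, the claim follows from (iii). Otherwise, $\beta\Gamma\ge512N^2$, so $\beta J\ge2$. Moreover,

$$\frac{J^2}T\ge\frac4{\beta^2T}>4T^{1/3}>2.$$

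By Proposition 7, no policy is adequate. ∎

## References

K. Abdel Sadek, M. Bedaywi, R. Gould and S. Russell. Learning the preferences of a learning agent. arXiv:2605.09217, 2026.

I. Bárány and D. G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35, 1988.

A. Blum and Y. Mansour. From external to internal regret. *JMLR*, 8, 2007.

N. Cesa-Bianchi, G. Lugosi and G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Transactions on Information Theory*, 51, 2005.

L. Chan, D. Hadfield-Menell, S. Srinivasa and A. Dragan. The assistive multi-armed bandit. arXiv:1901.08654, 2019.

M. K. Cohen and M. Hutter. Pessimism about unknown unknowns inspires conservatism. *COLT*, 2020.

M. K. Cohen, M. Hutter and N. Nanda. Fully general online imitation learning. *JMLR*, 23, 2022.

A. Ebtekar and M. K. Cohen. Golden Handcuffs make safer AI agents. arXiv:2604.13609, 2026.

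I. J. Good. On the principle of total evidence. *British Journal for the Philosophy of Science*, 17, 1967.

M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32, 1998.

N. Joshi et al. Learning to answer from correct demonstrations. arXiv preprint, 2025.

V. Kosoy. Delegative inverse reinforcement learning. AI Alignment Forum, 2017.

V. Kosoy. Delegative reinforcement learning: learning to avoid traps with a little help. arXiv:1907.08461, 2019.

B. Plaut, J. Liévano-Karim, H. Zhu and S. Russell. Safe learning under irreversible dynamics via asking for help. *JMLR*, 27, 2026.

S. Ross, G. Gordon and J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*, 2011.

R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Second edition, Cambridge University Press, 2014.
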